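# When Are Few Solutions Necessary for Lifting Structural Tractability?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restrictions on the hypergraph of a constraint satisfaction problem (CSP), such as acyclicity, guarantee tractability when the constraints are tables. Thorstensen showed that these guarantees extend to global constraints that allow partial assignment checking and have polynomially many solutions. We ask whether any other constraints can be added to the tables without losing tractability.

Assuming a non-uniform, almost-everywhere form of FPT ≠ W[1], we show that both conditions are necessary in two settings: acyclic instances with overlapping copies of a constraint, and instances of generalized hypertree width two with one global constraint. Under the same assumption, we classify the Boolean catalogues with partial assignment checking when they are used without tables. In contrast, we prove unconditionally, by a probabilistic construction, that there are Boolean constraints of size $s$ with $s^{\Omega(\sqrt{\log s})}$ solutions for which acyclic instances remain tractable, provided that these constraints have pairwise disjoint scopes.

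## 1 Introduction

Constraint models usually mix two kinds of constraints. Tables list their solutions, while global constraints describe them implicitly. For tables, much is known about which patterns of interaction make a problem easy. Acyclic instances can be solved in polynomial time [19], and so can instances of bounded hypertree width or fractional hypertree width [8, 10, 12].

These results can fail for global constraints. Earlier work has therefore fixed a representation, such as propagators [9] or decision diagrams [6], or a family of constraints that combine well [7], and looked for suitable hypergraphs. Thorstensen [18] went the other way, keeping the hypergraphs and restricting the constraints. In particular, he showed that every structural tractability result extends to constraints that allow partial assignment checking and have polynomially many solutions.

Such constraints can be turned into tables in polynomial time. It is thus natural to ask whether lifting is ever possible for a constraint that cannot. Hard examples do not settle this question, since a negative answer has to cover every family of constraints with superpolynomially many solutions.

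The closest result that we know of is due to Scheder and Zumstein [15]. They studied the satisfiability of CNF formulas when only assignments from a prescribed set are admitted, and used the Sauer–Shelah lemma [13] to give evidence of hardness for every set of exponential size. For $n$ variables, that argument gives nothing below $n^{\omega(\log n)}$ assignments. It leaves open the range in which Thorstensen's condition first fails.

In this paper we deal with that range. Our lower bounds assume a circuit lower bound for the clique problem, stated as hypothesis (H) in Section 3.

- If copies of a constraint may overlap, then lifting is all or nothing. Either the constraints can be tabulated in polynomial time, or acyclic instances built from copies and tables are already intractable (Corollary 1). With a single global constraint, the same holds at width two.
- For Boolean catalogues with partial assignment checking, used without tables, the only further tractable cases are Schaefer's (Corollary 2).
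- If the global constraints do not overlap, then few solutions are *not* necessary at width one. We construct constraints with superpolynomially many solutions whose conjunction with any CNF formula can be solved in polynomial time (Theorem 5 and Corollary 3). This result needs no hypothesis.

The last construction composes random restrictions, as the generator of Ajtai and Wigderson does [1]. Its algorithm combines Håstad's switching lemma [11] with an argument modelled on geometric cuttings [4].

## 2 Global Constraints

We use the framework of [18]. Logarithms are to base two.

**Definition 1 (Global constraint).** A *global constraint* $E=e[\delta]$ consists of a polynomial-time algorithm $e$ and a description $\delta$ from a set of descriptions associated with $e$. The description specifies a *scope* of variables $v_1,\dots,v_n$ with finite nonempty domains $D(v_i)$. The assignments to the scope that $e$ accepts are the *solutions* of $E$, and form the relation $R(E)$. The *size* of $E$ is $\|E\|=|\delta|+\sum_i|D(v_i)|$, which we assume to be at least two.

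A *table* is a constraint whose description lists its solutions. A *CSP instance* is a finite set of constraints, and the task is to decide whether some assignment satisfies them all. A class of instances is *tractable* if one algorithm does so in polynomial time on the whole class.

**Definition 2 (Catalogues and copies).** A *catalogue* is a set of global constraints, and $\mathbf{Ext}$ is the catalogue of all tables. A *copy* of $E$ imposes $R(E)$ on a list of distinct variables with the same domains as $v_1,\dots,v_n$. It is given by $\delta$ and that list. For a catalogue $\Gamma$, we write $\Gamma^+$ for the catalogue of all tables and all copies of members of $\Gamma$.

**Definition 3 (Partial assignment checking, few solutions).** A catalogue $\Gamma$ allows *partial assignment checking* if we can decide in polynomial time whether a partial assignment extends to a solution of a given $E\in\Gamma$. It has *few solutions* if there is a constant $c$ with $|R(E)|\le\|E\|^c$ for all $E\in\Gamma$.

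A Boolean constraint *shatters* a set of variables if every assignment to that set extends to a solution.

**Example 1.** Consider the constraint on $n$ Boolean variables which requires at most $\beta$ of them to be 1. These constraints allow partial assignment checking, and for fixed $\beta$ they have few solutions. For $\beta=\lceil\log\log n\rceil$ they have superpolynomially many solutions, but shatter no set of more than $\beta$ variables. A shattered set is therefore too small to hold a hard problem.

## 3 Structural Restrictions

The hypergraph of an instance has the variables as vertices and the scopes as hyperedges. We write $\mathrm{CSP}(\mathcal H,\Gamma)$ for the instances over $\Gamma$ whose hypergraphs belong to $\mathcal H$.

**Definition 4 (Width).** A *tree decomposition* of a hypergraph is a tree whose nodes carry sets of vertices, called bags. Every hyperedge must lie in some bag, and the bags containing any given vertex must form a subtree. The *generalized hypertree width*, or simply *width*, is the least $k$ for which some tree decomposition has every bag covered by $k$ hyperedges. Hypergraphs of width one are *acyclic*.

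An acyclic instance has a *join tree*, that is, a tree decomposition with one node per constraint whose bag is the scope of that constraint. A join tree can be found in polynomial time.

**Theorem 1 ([8, 10, 12, 19]).** *If $\mathcal H$ has bounded width, then $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is tractable.*

**Theorem 2 ([18]).** *If $\Gamma$ allows partial assignment checking and has few solutions, then $\mathrm{CSP}(\mathcal H,\Gamma^+)$ is tractable whenever $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is.*

Indeed, we can list $R(E)$ by extending partial assignments one variable at a time and discarding those that fail the check. At most $|R(E)|$ survive each step.

The result in [18] assumes only *sparse intersections*, a bound on the number of partial solutions on the variables that a constraint shares with others. Trivial unary tables make every variable shared. Hence, for a class containing all acyclic instances over $\Gamma\cup\mathbf{Ext}$, sparse intersections imply few solutions.

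Our lower bounds use the following non-uniform, almost-everywhere form of FPT ≠ W[1].

**Hypothesis (H).** *For every $c$ there is a $k$ such that, for all sufficiently large $s$, no Boolean circuit with at most $s^c$ gates decides whether an $s$-vertex graph has a $k$-clique.*

We need this form because an arbitrary catalogue may have constraints with many solutions only at rare sizes, and these constraints may be hard to find. We do not assume the exponential time hypothesis, whose counting version a recent preprint claims to refute [20]. Hypothesis (H) will be applied as follows.

**Lemma 1.** *Assume (H), and let $\mathcal P$ be a class of instances. Suppose that one algorithm, for every $k$ and infinitely many $s$, reduces $k$-clique on $s$-vertex graphs to $\mathcal P$, given advice that depends only on $k$ and $s$. If its running time and advice length are at most $(ks)^{c}$ for a fixed $c$, then $\mathcal P$ is not tractable.*

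*Proof.* Otherwise, compose the two algorithms and hard-wire the advice. This gives circuits of size $(ks)^{c'}$ with $c'$ independent of $k$. For $s\ge k$ their size is at most $s^{2c'}$, contradicting (H). ∎

## 4 Properties of Constraints with Many Solutions

Example 1 shows that many solutions need not give many independent variables. We use two weaker properties. The first is that a *constant* number of variables can be set freely while many different assignments are held fixed elsewhere. Its proof adapts the counting step behind the Sauer–Shelah lemma.

**Lemma 2 (Free positions).** *Let $E$ have scope $v_1,\dots,v_n$ and size $s$, let $q\ge1$, and suppose that $|R(E)|\ge 2s^{2q}$. Then there are positions $i_1<\dots<i_q$, two-element sets $B_c\subseteq D(v_{i_c})$ for $1\le c\le q$, and a set $S$ of assignments to $X=\{v_1,\dots,v_{i_1-1}\}$ such that*

1. *$|S|\ge |R(E)|/s^{2q}$, and*
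2. *for every $\xi\in S$ and $(b_1,\dots,b_q)\in B_1\times\dots\times B_q$, some solution of $E$ extends $\xi$ and has $v_{i_c}=b_c$ for all $c$.*

*Proof.* Let $T$ be a set of at least two assignments to an initial segment of the scope. In the tree of prefixes of members of $T$, let $\deg(u)$ be the number of children of $u$. Summing over the internal nodes gives
$$\sum_u\binom{\deg(u)}2\ \ge\ \sum_u(\deg(u)-1)\ =\ |T|-1\ \ge\ |T|/2 .$$
There are at most $s^2/2$ ways to choose a position $i$ and a two-element set $B\subseteq D(v_i)$. For one of these choices, at least $|T|/s^2$ prefixes of length $i-1$ can be continued in $T$ by both elements of $B$. Let $T'$ be the set of these prefixes.

Start with $T_0=R(E)$, and put $T_{a+1}=T_a'$ for $0\le a<q$. Every $T_a$ has at least two members. The chosen positions decrease, and we name them $i_q,\dots,i_1$, with corresponding sets $B_q,\dots,B_1$. Let $S=T_q$.

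The first claim is immediate. For the second, extend $\xi$ by $b_1$ to a member of $T_{q-1}$, extend that member by $b_2$ to a member of $T_{q-2}$, and continue until $T_0$ is reached. ∎

The second property is that any large set of assignments can be mapped onto a Boolean cube by a simple function. This is a standard use of universal hashing [3, 16].

**Lemma 3.** *Let $m\ge1$, and let $S$ be a set of at least $4^m$ assignments to $X$. There are functions $h_v:D(v)\to\{0,1\}^m$, for $v\in X$, such that*
$$h(\xi)=\bigoplus_{v\in X}h_v(\xi(v))$$
*maps $S$ onto $\{0,1\}^m$. Here $\oplus$ is bitwise addition modulo two.*

*Proof.* Choose all values $h_v(a)$ independently and uniformly. The values $h(\xi)$ are then uniform and pairwise independent. The number of preimages in $S$ of a given string has mean $\mu\ge2^m$ and variance less than $\mu$. By Chebyshev's inequality, it is zero with probability less than $2^{-m}$. A union bound completes the proof. ∎

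## 5 CSP Instances with Overlapping Copies

We now combine the two properties. The variables in $X$ will hold the input of a formula, and copies of $E$ will cover the individual steps of its evaluation. Formulas are trees with arbitrary binary Boolean gates.

**Theorem 3.** *Let $E$ have size $s$ and at least $4^m s^6$ solutions, where $m\ge1$. There is an advice string of length polynomial in $s$ and $m$ with the following property. From the advice and a formula $\varphi$ on $m$ variables, one fixed algorithm constructs in polynomial time*

1. *an acyclic instance consisting of copies of $E$ and tables, and*
2. *an instance of width at most two consisting of $E$ and tables,*

*each of which has a solution if and only if $\varphi$ is satisfiable. All the tables have arity at most three.*

*Proof.* Apply Lemma 2 with $q=3$, and then Lemma 3. The advice consists of $E$, the positions $i_c$, the sets $B_c$ and the functions $h_v$.

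Replace each occurrence of an input of $\varphi$ by a tree of $\oplus$-gates computing the corresponding bit of $h$. This gives a formula $\Phi$ for $\varphi\circ h$ with $O(s|\varphi|)$ nodes. Each leaf of $\Phi$ is a Boolean function of one variable in $X$. Working down from the root, colour the nodes with $1,2,3$ so that every gate and its two children have different colours.

For each node $g$, of colour $c$, introduce a variable $y_g$ with domain $D(v_{i_c})$. The two elements of $B_c$ stand for false and true. We also introduce a table $T_g$ stating that $y_g$ is computed correctly.

- If $g$ is a gate, then $T_g$ relates $y_g$ to the variables of its two children.
- If $g$ is a leaf, then $T_g$ relates $y_g$ to the variable of $X$ that it reads.

At the root, we keep only the rows in which $y_g$ is true.

For the first instance, add a copy $E_g$ of $E$ for every node $g$. It keeps the variables of $X$ in their places. Each $y$-variable of $T_g$ is put in position $i_c$, where $c$ is its colour. Every other position receives a fresh variable.

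Give each node $g$ of $\Phi$ the scope of $E_g$ as its bag. This bag contains the scope of $T_g$. The variables of $X$ occur in all bags, $y_g$ occurs only at $g$ and its parent, and each fresh variable occurs once. Hence we have a tree decomposition in which every bag is a hyperedge, and the instance is acyclic.

In any solution, the tables force $\varphi(h(\xi))$ to be true, where $\xi$ is the assignment to $X$. Conversely, if $\varphi$ is satisfiable, choose $\xi\in S$ such that $h(\xi)$ satisfies it, and give each $y_g$ the value computed at $g$. This satisfies the tables. By Lemma 2, each $E_g$ can then be satisfied by a suitable choice of its own fresh variables.

For the second instance, take the same tables together with $E$ itself. Give $g$ the union of the scopes of $E$ and $T_g$ as its bag. The width is at most two. Correctness follows as before, since every $\xi\in S$ extends to a solution of $E$. ∎

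Theorem 3 gives the converse of Theorem 2.

**Corollary 1.** *Assume (H). For every catalogue $\Gamma$, the following are equivalent.*

1. *The acyclic instances over $\Gamma^+$ are tractable.*
2. *The instances of width at most two that consist of tables and one constraint from $\Gamma$ are tractable.*
3. *$\Gamma$ allows partial assignment checking and has few solutions.*
4. *The solutions of any given $E\in\Gamma$ can be listed in time polynomial in $\|E\|$.*
5. *For every $\mathcal H$, if $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is tractable, then so is $\mathrm{CSP}(\mathcal H,\Gamma^+)$.*

*Proof.* We saw after Theorem 2 that (3) implies (4). Replacing every constraint by its table shows that (4) implies (5). By Theorem 1, (5) implies (1) and (2).

Now assume (1) or (2). A constraint together with unary tables is an acyclic instance, so $\Gamma$ allows partial assignment checking.

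Suppose that $\Gamma$ does not have few solutions, and fix $k$. Since $|R(E)|\le2^{\|E\|}$, there are constraints $E\in\Gamma$ of arbitrarily large size $s$ with at least $s^{4k+6}$ solutions. Put $m=k\lceil\log s\rceil$, so that $4^m\le s^{4k}$.

Given an $s$-vertex graph, we can write a formula of size $(ks)^{O(1)}$ on $m$ variables which says that $k$ blocks of $\lceil\log s\rceil$ bits name the vertices of a clique. Theorem 3 turns this formula into an instance of the class in question. This contradicts Lemma 1. ∎

### 5.1 Applying Theorem 3 to Boolean Catalogues

Without tables, a catalogue can also be tractable because its relations express too little. Over the Boolean domain we can account for this completely.

For a Boolean catalogue $\Gamma$, let $\Gamma^\circ$ contain all applications of members of $\Gamma$ to lists of variables, with repetitions allowed. Call $\Gamma$ *Schaefer* if one of the following six operations preserves all its relations: the constants 0 and 1, conjunction, disjunction, ternary majority, and $x\oplus y\oplus z$.

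We use the following form of Schaefer's theorem [14, 5]. If $\Gamma$ is not Schaefer, then every Boolean relation that is closed under complementing all coordinates is definable by an existentially quantified conjunction of constraints from $\Gamma^\circ$.

**Corollary 2.** *Assume (H). Let $\Gamma$ be a Boolean catalogue that allows partial assignment checking. Let $\mathcal H$ contain all acyclic hypergraphs, and suppose that $\mathrm{CSP}(\mathcal H,\mathbf{Ext})$ is tractable. Then $\mathrm{CSP}(\mathcal H,\Gamma^\circ)$ is tractable if and only if $\Gamma$ is Schaefer or has few solutions.*

*Proof.* If $\Gamma$ has few solutions, we tabulate its constraints. If it is Schaefer, the usual algorithms can be run with partial assignment checks; compare [2] for constraints given by automata. We first reject if some relation is empty, and then proceed as follows.

- For a constant operation, the constant assignment is a solution.
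- For conjunction, maintain a set of variables forced to 1. In each constraint, fix their positions to 1. Reject if there is no extension, and add to the set the variable of any position that cannot then be 0. When nothing changes, setting all other variables to 0 gives a solution, by closure under conjunction. Disjunction is dual.
- For majority, each relation is the conjunction of its projections onto at most two positions. We compute these and solve a 2-SAT instance.
- For $x\oplus y\oplus z$, find one tuple of each relation. For every position, find a tuple that first differs from it there, if one exists. The differences form a basis of the associated vector space, so Gaussian elimination applies.

Now suppose that neither condition holds. For a Boolean table $T$ of arity at most three, let $T^*(a,z)$ hold when adding the bit $z$ to every coordinate of $a$ gives a row of $T$. This relation is closed under complementation, so it is definable over $\Gamma^\circ$. There are finitely many such tables. Hence some constant $q'$ bounds the number of quantified variables needed.

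Repeat the first construction in Theorem 3 with $q=4+q'$ free positions, which is possible when $|R(E)|\ge4^ms^{2q}$. Put a common variable $z$ in the fourth free position of every copy. Replace each $T_g$ by the definition of $T_g^*$, and put its quantified variables, chosen fresh for $g$, in the remaining free positions of $E_g$. All the new scopes for $g$ lie inside that of $E_g$, so the instance is still acyclic.

If $\varphi$ is satisfiable, Lemma 2 gives a solution with $z=0$. Conversely, take any solution and add the value of $z$ to the variables in $X$ and to every $y_g$. The result satisfies all the original tables, so $\varphi$ is satisfiable. We finish as in Corollary 1, with $s^{4k+2q}$ in place of $s^{4k+6}$. ∎

## 6 Constraints That Do Not Overlap

Theorem 3 needs either overlapping copies or width two. We now show that few solutions cease to be necessary when both are excluded. The main task is to solve one global constraint together with an arbitrary CNF formula on its scope. We assume that no clause contains a variable twice.

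A *restriction* is a partial Boolean assignment, and its unassigned variables are its *stars*. A restriction *misses* a clause if it makes no literal of that clause true. For a restriction $\rho$ and a total assignment $y$, let $\rho\circ y$ be the assignment that extends $\rho$ and agrees with $y$ on the stars.

**Definition 5 (Overlay constraint).** Let $n=4^{d^2}$. An *overlay constraint* on $n$ Boolean variables is described by a list of restrictions $\rho_1,\dots,\rho_n$. Its relation is $R_d$, where
$$R_0=\{0^n\},\qquad R_b=\{\rho_j\circ y : 1\le j\le n,\ y\in R_{b-1}\}.$$

The size of this constraint is $\Theta(n^2)$. We will admit only lists that behave like random ones, in a sense given by the switching lemma.

Let $Q$ be a sequence of clauses. The *canonical tree* of $Q$ under $\rho$ is the following decision tree. Take the first clause missed by $\rho$ together with the answers received so far, and accept if there is none. Query all unassigned variables of that clause. Reject if it is still missed, and otherwise repeat.

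A *$p$-random* restriction makes each variable a star with probability $p$, and otherwise gives it a uniform value, independently of the other variables.

**Theorem 4 (Switching lemma [11]; see [17] for this form).** *There is a constant $c_0$ such that the following holds for $p\le1/10$. If every clause of $Q$ has at most $w$ variables, then the canonical tree of $Q$ under a $p$-random restriction has depth at least $t$ with probability at most $(c_0pw)^t$.*

For the rest of this section, put
$$\ell=\log n=2d^2,\qquad p=2^{-d},\qquad w=4\ell,\qquad t=5d .$$
A clause is *narrow* if it has at most $w$ variables.

**Definition 6 (Generic list).** A list $\rho_1,\dots,\rho_n$ is *generic* if it has the following properties.

- **(G1)** For every sequence $Q$ of $r\ge1$ narrow clauses, the canonical tree of $Q$ under $\rho_j$ has depth greater than $t$ for at most $3wr$ indices $j$.
- **(G2)** Every clause with exactly $w$ variables is missed by $\rho_j$ for at most $3w$ indices $j$.
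- **(G3)** Every assignment to at most $t$ variables is contained in some $\rho_j$.
- **(G4)** For any distinct indices $j_1,\dots,j_a,j,j'$ with $0\le a<d$, some variable is a star of all of $\rho_{j_1},\dots,\rho_{j_a}$, is 0 in $\rho_j$, and is 1 in $\rho_{j'}$.

**Lemma 4.** *A list of $n$ independent $p$-random restrictions is generic with probability tending to one as $d\to\infty$. For a generic list, $|R_d|\ge(n-d)^d$.*

*Proof.* For large $d$,
$$(c_0pw)^t=(8c_0d^2\,2^{-d})^{5d}\le2^{-4d^2}=n^{-2}.$$
A fixed sequence of $r$ narrow clauses therefore violates (G1) with probability at most $\binom n{3wr}n^{-6wr}\le n^{-3wr}$. There are at most $(2n+1)^{wr}\le n^{2wr}$ such sequences. Hence (G1) fails with probability at most $\sum_{r\ge1}n^{-wr}$.

A fixed clause with $w$ variables is missed with probability $((1+p)/2)^w\le(2/3)^{4\ell}\le n^{-2}$. The same calculation shows that (G2) fails with probability at most $n^{-w}$.

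A variable receives a prescribed value with probability at least $1/3$. Thus (G3) fails with probability at most $(2n+1)^t\exp(-n/3^t)$. Since $p^d=n^{-1/2}$, property (G4) fails with probability at most $dn^{d+1}\exp(-\sqrt n/9)$. All four bounds tend to zero.

Finally, consider two different sequences, each consisting of $d$ distinct indices. Applying (G4) at the first place where they differ shows that they yield different members of $R_d$. ∎

A direct search of $R_d$ branches $n$ ways at each of $d$ levels. To avoid this cost, we divide a formula among the branches so that an average clause is passed to only a few of them.

Fix a CNF formula $F$ with $f\ge1$ clauses. An *item* is a pair $(j,\sigma)$, where $\sigma$ assigns at most $t$ stars of $\rho_j$. The item misses a clause if $\rho_j\cup\sigma$ does. Let $u(j,\sigma)$ be the number of clauses of $F$ that it misses, and let its *weight* be $4^{-|\sigma|}$.

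In Algorithm 1, every index is open or closed. During phase $i$, an item is *heavy* if its index is open and it misses more than $2^{-i}f$ narrow clauses of $F$.

**Algorithm 1.** Divide a formula among the restrictions

```
Q ← the empty sequence
make every index j open, with the single item (j, empty assignment)
for phase i = 1, ..., ℓ do
    while there is a heavy item do
        choose a narrow clause C of F that maximizes the total weight
            of the heavy items missing C
        append C to Q
        for every open index j do
            if the canonical tree of Q under ρ_j has depth > t then
                close j, leaving its items unchanged
            else
                replace the items of j by the pairs (j, σ),
                    where σ ranges over the accepting leaves of that tree
return all items
```

**Lemma 5.** *For a generic list, Algorithm 1 runs in time polynomial in $n$ and $f$, and its output has the following properties.*

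1. *Every solution of $F$ that extends $\rho_j$ also extends $\sigma$ for some returned item $(j,\sigma)$.*
2. *The sum of $u(j,\sigma)$ over all returned items is $O(2^t\ell^3f)$.*

*Proof.* The items of an index $j$ are always the accepting leaves of a canonical tree of depth at most $t$, for some initial segment of $Q$. There are thus at most $2^t$ of them. Every solution of $F$ extending $\rho_j$ reaches one of these leaves, which proves (1).

Consider the effect of appending $C$ on an open index. Items that satisfy $C$ are unaffected. For an item $(j,\sigma)$ that misses $C$, let $U$ be the set of variables of $C$ that are still unassigned. If $|\sigma|+|U|>t$ for some such item, the index is closed. Otherwise each such item is replaced by its extensions to $U$ that satisfy $C$. This update takes polynomial time, as $2^t=n^{O(1)}$.

The extensions have at most half the weight of the replaced item in total. Indeed, there are none if $U$ is empty, and otherwise the ratio is at most $2^{|U|}4^{-|U|}$. Also, extending an item cannot increase the number of clauses it misses.

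We next bound the length of phase $i$. Each heavy item misses more than a $2^{-i}$ fraction of the narrow clauses. By averaging, the heavy items missing the chosen clause carry at least a $2^{-i}$ fraction of the heavy weight. Each of them is replaced or has its index closed. Every iteration therefore multiplies the heavy weight by at most $1-2^{-i-1}$.

The total weight is always at most $n$, and every item weighs at least $4^{-t}$. So phase $i$ has at most
$$1+2^{i+1}\ln(n4^t)=O(2^i\ell)$$
iterations. It follows that $|Q|=O(2^i\ell)$ at the end of phase $i$. There are $O(n\ell)$ iterations altogether, which gives the time bound.

To prove (2), we count the missed clauses in three groups.

- *Narrow clauses at closed indices.* Appending clauses cannot reduce the depth of a canonical tree. By (G1), at most $3w|Q|=O(2^i\ell^2)$ indices are therefore closed by the end of phase $i$. An index closed during that phase was open when it began, so each of its items misses at most $2^{1-i}f$ narrow clauses. These indices contribute $O(2^t\ell^2f)$ per phase, and $O(2^t\ell^3f)$ in all.
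- *Narrow clauses at indices that remain open.* There are at most $n2^t$ such items, and each misses at most $2^{-\ell}f=f/n$ narrow clauses. They contribute at most $2^tf$.
- *Other clauses.* Applying (G2) to $w$ of its literals shows that such a clause is missed by at most $3w2^t$ items. These clauses contribute $O(2^t\ell f)$.

Adding the three bounds proves (2). ∎

**Theorem 5.** *There is a deterministic polynomial-time algorithm which, given a generic list and a CNF formula $F$, decides whether some member of $R_d$ satisfies $F$.*

*Proof.* We solve the problem for $R_b$ by recursion on $b$. If $F$ has no clauses, we accept. If $b\le1$, we try all members of $R_b$, of which there are at most $n$.

Otherwise, run Algorithm 1. For each item $(j,\sigma)$, take the clauses that it misses and delete their assigned literals. Add unit clauses expressing $\sigma$, and call the result $F_{j,\sigma}$. This formula mentions only stars of $\rho_j$. By Lemma 5(1), the assignment $\rho_j\circ y$ satisfies $F$ if and only if $y$ satisfies $F_{j,\sigma}$ for some item with index $j$.

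If some item has $u(j,\sigma)=0$, we accept. This is correct because $F_{j,\sigma}$ then only prescribes $\sigma$. By (G3), and since $b-1\ge1$, some member of $R_{b-1}$ extends $\sigma$.

In the remaining case, solve every $F_{j,\sigma}$ recursively over $R_{b-1}$. Each of these formulas has at least one clause, and at most $u(j,\sigma)+t\le(t+1)u(j,\sigma)$ clauses. By Lemma 5(2), the total number of clauses grows from one level of the recursion to the next by a factor of
$$O((t+1)2^t\ell^3)=2^{O(d)}.$$
There are at most $d$ levels. Each level therefore has at most $2^{O(d^2)}f=n^{O(1)}f$ clauses in total, and at most that many calls. Every call takes polynomial time apart from its recursive calls. ∎

Applied to unit clauses, Theorem 5 gives both a membership test and partial assignment checking. Overlay constraints with generic lists are thus global constraints in the sense of Definition 1. We call them *generic overlay constraints*.

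**Corollary 3.** *There are generic overlay constraints of arbitrarily large size $s$, and they have $s^{\Omega(\sqrt{\log s})}$ solutions. The acyclic instances that consist of tables and of generic overlay constraints with pairwise disjoint scopes form a tractable class.*

*Proof.* The first claim follows from Lemma 4, since $s=\Theta(n^2)$ and $d=\sqrt{(\log n)/2}$.

For the second, root a join tree and process it from the leaves. At each node, we prepare a test for whether a partial assignment to its scope extends to a solution of its subtree.

At a table, delete every row whose values on the shared variables fail the test of some child. The test for the table then consists of inspecting the remaining rows.

At an overlay constraint, any child that is also an overlay constraint shares no variables with it. The subtree of that child is independent of the rest, and we reject if it has no solution. Every other child is a table that has already been reduced. Project it onto the shared variables, which are Boolean.

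A Boolean table with $r$ rows and $a$ columns is equivalent to a CNF formula with at most $ra+1$ clauses, one for each minimal prefix that begins no row. Let $F$ be the conjunction of these formulas over all the table children. To test a partial assignment, add it to $F$ as unit clauses and apply Theorem 5.

Once prepared, no test calls another. The whole procedure therefore takes polynomial time, and we finish by testing the empty assignment at the root. ∎

In particular, choose one generic overlay constraint for every large $d$, on disjoint sets of variables, and let $\Gamma$ be the resulting catalogue. The acyclic instances over $\Gamma\cup\mathbf{Ext}$ are tractable, although they do not have sparse intersections. Under (H), Corollary 1 shows that the instances of width two over the same catalogue are not tractable.

The shattering argument of Scheder and Zumstein [15] limits how much larger such an exception can be.

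**Proposition 1.** *Assume (H), and let $\Gamma$ be a Boolean catalogue. If the acyclic instances consisting of tables and one constraint from $\Gamma$ are tractable, then the constraints of size $s$ in $\Gamma$ have $s^{O(\log s)}$ solutions.*

*Proof.* Suppose that $E$ has size $s$ and shatters $k\lceil\log s\rceil$ variables. Divide these into $k$ blocks, each naming a vertex of a given $s$-vertex graph. Put a table of edges on each pair of blocks. Together with $E$, these tables form an acyclic instance that has a solution exactly when the graph has a $k$-clique.

By Lemma 1, there is a $k$ for which this is possible at only finitely many sizes $s$. All shattered sets thus have $O(\log s)$ variables. The Sauer–Shelah lemma [13] says that a relation on $n$ Boolean variables which shatters no set of more than $a$ variables has at most $(n+1)^a$ tuples. The claim follows. ∎

## 7 Summary and Future Work

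Under hypothesis (H), partial assignment checking and few solutions are exactly what a catalogue needs in order to join the tables in every structural tractability result. Necessity already appears in acyclic instances with overlapping copies, and at width two with a single global constraint. For Boolean catalogues with partial assignment checking, removing the tables adds only Schaefer's cases. Acyclic instances whose global constraints do not overlap behave differently, since generic overlay constraints keep them tractable despite having superpolynomially many solutions.

Three questions remain. The first is to close the gap between the $s^{\Omega(\sqrt{\log s})}$ solutions of Corollary 3 and the $s^{O(\log s)}$ bound of Proposition 1. The second is to make the construction explicit: a random list is generic with high probability, but we have no efficient way to certify this. The third is to extend Corollary 2 to larger finite domains.
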